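\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title[Unique factorization meets source separation]{When unique factorization meets single channel separation of complicated time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A time series recorded by one sensor often contains several oscillatory sources whose rates, amplitudes and cycle shapes all vary. The guarantees of time-frequency analysis for such signals rely on slow variation, separated frequencies or fixed periods. We show that none of these is needed for identifiability if the sources pause.
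Consider finitely many independent, bounded, stationary sources, each of which returns to its baseline from time to time and then stays there for some minimal duration. We prove that the law of their sum determines the number of sources and the entire law of each one. The pulses may be arbitrary random functions with arbitrary dependence between cycles. The sources may share the same rate and spectrum, and every pulse may collide with another. The sum may be corrupted by Gaussian noise of unknown covariance and any strength.
As a consequence, under compact a priori bounds, a blind procedure that sees one noisy record asymptotically recovers the sources and their instantaneous rates as accurately as an oracle that knows all the laws. For noiseless data and distinct mean pause lengths, we give an explicit algorithm with the parametric rate. We also prove a uniqueness theorem for sources that never pause, which covers arbitrarily frequency modulated tones with generic amplitudes.
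\end{abstract}

\maketitle

\section{Introduction}

A single sensor often picks up several rhythms at once. An electrode over a muscle records many motor units, a microphone records several voices, and an electrode on the abdomen of a pregnant woman records two hearts. In each case the information of interest belongs to the individual sources, and only their sum is available.

The last of these signals, the trans-abdominal maternal electrocardiogram (ta-mECG), is the running example of Chen and Wu \cite{CW}. Four features make it hard to take apart.
\begin{enumerate}
\item[(F1)] The time between two beats of the same heart varies, and in arrhythmia it varies abruptly.
\item[(F2)] Each beat is a pulse with a broad spectrum, so the spectra of the two hearts overlap.
\item[(F3)] The height and shape of the pulse change from beat to beat, and depend on the timing of earlier beats.
\item[(F4)] Pulses of the two hearts collide, and they are recorded together with noise and a drifting baseline.
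\end{enumerate}

Time-frequency (TF) analysis approaches such a signal through its harmonics. The de-shape algorithm \cite{LSW} and the Ramanujan de-shape \cite{CW} both look for the comb that a nearly periodic source leaves in the spectrogram. The theory of the former assumes slow variation. The theory of the latter concerns fixed integer periods, perturbed by an envelope, jitter or noise. Chen and Wu point out that a period which really varies is not a form of jitter, and they leave a statistical theory for future work.

Underneath these algorithms lies a more basic question. \emph{When rate, amplitude and shape all vary freely, does one channel determine its sources at all?} Independence alone is not enough. A Gaussian process splits into independent summands in infinitely many ways. Even indecomposable summands need not be unique: the uniform law on $\{0,\dots,5\}$ is the convolution of the uniform laws on $\{0,1\}$ and $\{0,2,4\}$, and also of those on $\{0,3\}$ and $\{0,1,2\}$.

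We show that one further property gives a positive answer: each source has \emph{rests}, that is, silent intervals whose length is bounded from below. The isoelectric segment of the ECG is the model example. Our main result, Theorem \ref{thm:main}, says that such sources behave like primes. The law of a noisy sum determines how many there are and the law of each. This is the analogue, for sources with the features (F1)--(F4), of the unique decomposition of a periodic signal into Ramanujan subspaces on which \cite{CW} is built. To our knowledge, no earlier single channel uniqueness theorem allows unrestricted overlapping waveforms.

Three more results accompany it. Theorem \ref{thm:oracle} shows that, on one long noisy record, blind separation attains the error of the best estimator that knows all the laws. Theorem \ref{thm:rate} shows that in the generic noiseless case the beat-aligned moments of each source are computable by linear algebra, with error of order $T^{-1/2}$ on a record of length $T$. Theorem \ref{thm:norest} treats sources without rests.

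We use the following notation. The space $C(\R)$ of real continuous paths carries the topology of locally uniform convergence. The shift is $\theta_sx=x(\cdot+s)$, and $\ip{u}{x}=\int u(t)x(t)\,dt$. We set $\chi_{a,b}(x)=1$ if $x$ vanishes on $[a,b]$, and $\chi_{a,b}(x)=0$ otherwise. Equality in law is written $\eqd$. Stationarity is meant in the strict sense, and a process is bounded if its paths are almost surely bounded by a constant.

Section \ref{sec:bg} describes the model and earlier work. Section \ref{sec:alg} presents the main observation and two algorithms, and Section \ref{sec:ex} gives examples. The theorems and their proofs are in Section \ref{sec:th}. Section \ref{sec:disc} discusses what remains open.

\section{Mathematical background}\label{sec:bg}

\subsection{Models for non-sinusoidal oscillation}

We observe
\begin{equation}\label{eq:model}
Y=f_1+\dots+f_L+\Phi,
\end{equation}
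where $\Phi$ is noise. In the adaptive non-harmonic model (ANHM) \cite{Wu}, $f_l(t)=A_l(t)s_l(\varphi_l(t))$, with a $1$-periodic wave-shape $s_l$ and slowly varying $A_l$ and $\varphi_l'$. For this model, questions (Q1)--(Q4) of \cite{CW} ask for the instantaneous rates, the amplitudes, the wave-shape dynamics, and the components $f_l$ themselves. The last task is single channel blind source separation.

The wave-shape oscillatory model of Lin, Malik and Wu \cite{LMW} drops slow variation. It writes a component as a train of pulses $\sum_kw_k(t-t_k)$, with $w_k$ on a low-dimensional manifold. Colominas and Wu \cite{ColW} recently built a decomposition algorithm on the case in which the pulses are short compared with the gaps between them. We keep the gaps, allow them to be much shorter than the pulses, and impose no low-dimensional structure.

\subsection{Sources with rests}

Fix a number $\rho\ge0$ for the whole paper. Flat stretches of length at most $\rho$ are regarded as part of a pulse. The reader may take $\rho=0$.

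\begin{definition}[Source]
A \emph{rest} of $x\in C(\R)$ is a maximal interval of length greater than $\rho$ on which $x$ is constant. For $r>\rho$, the path $x$ is \emph{$r$-regular} if it has at least one rest, every rest has finite length at least $r$, and $x=0$ on every rest. A \emph{source} is a bounded stationary process whose paths are almost surely continuous and $r$-regular, for some constant $r>\rho$.
\end{definition}

When finitely many sources are in play, $r$ denotes a constant that works for all of them. The definition puts no Markov, renewal or mixing condition on the successive pulses and intervals. A rest need not occur in every cycle. A bounded stationary ANHM component is a source if $s_l$ vanishes on a part of the cycle that always lasts at least $r$, and there is no other flat stretch longer than $\rho$. The modulations may be as fast as we like.

\begin{definition}[Admissible noise]
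A random process or random distribution $\Phi$ is \emph{admissible} if, for every real $u\in C_c^\infty(\R)$, the function $z\mapsto\E e^{z\ip{u}{\Phi}}$ is finite on $\C$ and has no zeros.
\end{definition}

Every Gaussian process is admissible, whether white or colored, stationary or not. So is a deterministic trend, and so is Poisson shot noise with uniformly bounded shots of bounded duration. Independent sums of admissible noises are admissible.

\subsection{Beat-aligned laws}

Let $f$ be a source with rests $[\sigma_k,\tau_k]$, indexed so that $\sigma_0\le0<\sigma_1$. The $\sigma_k$ form a stationary point process of intensity $\lambda\in(0,1/r]$, the mean rate of the source. The \emph{Palm law}, with expectation $\E^\circ$, is the law of $f$ seen from the start of a typical rest. We use the Campbell formula and the inversion formula \cite[Chapter 1]{BB}: for nonnegative measurable $H$,
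\begin{align}
\E\sum_kH(\sigma_k,\theta_{\sigma_k}f)&=\lambda\int_\R\E^\circ H(s,f)\,ds,\label{eq:campbell}\\
\E H(f)&=\lambda\,\E^\circ\int_0^{\sigma_1}H(\theta_tf)\,dt.\label{eq:inversion}
\end{align}
Taking $H=1$ in \eqref{eq:inversion} gives $\lambda=1/\E^\circ\sigma_1$. Hence the Palm law determines the law of $f$. Under the Palm law $f$ vanishes on $[0,r]$. We write $m=\E^\circ\tau_0$ for the mean rest length, and
\[
\Psi_f(u)=\E e^{\ip uf},\qquad \Psi^\circ_f(u)=\E^\circ e^{\ip uf}.
\]
Since $f$ is bounded, both functionals are holomorphic on complex $L^1(\R)$. Their values on real test functions determine the corresponding laws.

\subsection{Single channel identifiability: old and new}

Earlier results that we know of fall into three groups, each with its own limitation.
\begin{enumerate}
\item[(L1)] \emph{Spectral separation.} Chen, Cheng and Wu \cite{CCW} prove approximate identifiability for slowly modulated tones with separated frequencies. Davies and James \cite{DJ} show that single channel independent component analysis, which separates by linear filtering, needs essentially disjoint spectra. This excludes (F1) and (F2).
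\item[(L2)] \emph{Finite alphabets.} Behr and Munk \cite{BM} and Behr, Holmes and Munk \cite{BHM} identify sources from one mixture when their values lie in a known finite set. This excludes (F3).
\item[(L3)] \emph{Visible events.} Cox and Smith \cite{CS1,CS2} and Ambartzumian \cite{Amb} study the recovery of periodic or renewal trains from their superposition. Pinsolle et al.\ \cite{Pin} treat renewal emitters with disjoint symbol sets. Here each event is observed and only its owner is hidden. This excludes the collisions in (F4).
\end{enumerate}
The third group is closest to our work. In our setting, however, the start of a pulse cannot be recognized while another source is active, and a collision can be split into pulses in infinitely many ways.

We borrow several ideas. The product formula \eqref{eq:void} below is the counterpart of the Cox--Smith formula for an empty interval. Studying independent summands through entire characteristic functions is classical \cite{LO}; Gassiat, Le Corff and Leh\'ericy \cite{GLL} used it to remove noise of unknown law. Lemma \ref{lem:alg} is in the spirit of work on polynomials with separated variables \cite{Fried}. Measuring a blind procedure against a law-aware oracle follows universal denoising \cite{DUDE}, where the corrupting channel is assumed known.

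\section{Proposed separation algorithms}\label{sec:alg}

\subsection{A critical observation about silent windows}

Let $f=f_1+\dots+f_L$ be a sum of independent sources. Consider windows $[a,b]$ in the strip
\[
\mathcal S=\{(a,b):\rho<b-a<r\}.
\]
The sum is silent on such a window only if every source is (Lemma \ref{lem:cancel}). Moreover, the window is too short to contain a whole rest. Its two endpoints therefore act separately on each source (Lemma \ref{lem:window}). This gives
\begin{equation}\label{eq:product}
\E\big[e^{\ip uf}\chi_{a,b}(f)\big]=\prod_{l=1}^L\big(U_l(a)+V_l(b)\big),\qquad(a,b)\in\mathcal S,
\end{equation}
where $U_l$ and $V_l$ depend only on $u$ and the law of $f_l$. For $u=0$ it reads
\begin{equation}\label{eq:void}
\PP\big(f=0\text{ on }[0,x]\big)=\prod_{l=1}^L\lambda_l(m_l-x),\qquad\rho<x<r.
\end{equation}
So the number of sources is the degree of a polynomial, and the mean rest lengths are its roots.

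The test function $u$ may be supported anywhere, so the factors in \eqref{eq:product} carry information about whole trajectories. The difficulty is that products of this form do not in general determine their factors. For example, if $U=U(a)$ and $V=V(b)$, then
\[
(U-V)(U+V)(U^2-4V^2)=(U^2-V^2)(U-2V)(U+2V).
\]
The proof of Theorem \ref{thm:main} shows that any ambiguity forces an algebraic relation between two factors, and that stationarity permits only the trivial relation.

\subsection{Proposed algorithm -- blind separation of a noisy record}

The prior information has three parts: a bound $L_0$ on the number of sources; a compact shift-invariant set $\mathcal K\subset C(\R)$ of $r$-regular paths; and a weakly compact set $\mathcal N$ of laws on $C(\R)$ of stationary admissible noises. Let $\mathcal P$ be the set of \emph{all} stationary laws on $\mathcal K$. Each is the law of a source, and the parameter space
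\[
\Theta=\bigsqcup_{L=1}^{L_0}\mathcal P^L\times\mathcal N
\]
is compact and metrizable.

The quantity to be tracked is $\psi(\theta_tf_l)$, where $\psi$ is a bounded Borel function on $\mathcal K$. The choice $\psi(x)=x(0)$ asks for the source itself.

Enumerate as $H_1,H_2,\dots$ the functions $x\mapsto\cos\sum_jq_jx(t_j)$ and $x\mapsto\sin\sum_jq_jx(t_j)$, where the sums are finite and $q_j,t_j\in\mathbb Q$. Enumerate their finite rational linear combinations as $G_1,G_2,\dots$.

\begin{algo}\label{alg:blind}
Input: $Y$ on $[0,T]$, the set $\Theta$, the function $\psi$ and an integer $n$.
\begin{enumerate}
\item Let $\bar H_i$ be the average of $H_i(\theta_tY)$ over those $t$ for which it only involves the record. Set $\bar H_i=0$ if the record is too short.
\item Put $D_T(\vartheta)=\sum_i2^{-i}|\bar H_i-\E_\vartheta H_i(Y)|$. Let $\hat\vartheta$ be the first term of a fixed dense sequence in $\Theta$ with $D_T(\hat\vartheta)\le\inf_\Theta D_T+1/T$. Let $\hat L$ be its number of sources.
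\item For $l\le\hat L$, choose $\hat G_l\in\{G_1,\dots,G_n\}$ minimizing $\E_{\hat\vartheta}|\psi(f_l)-G(Y)|^2$ over $G$.
\item Output $\hat\psi_l(t)=\hat G_l(\theta_tY)$, or $0$ near the ends of the record where this is unavailable.
\end{enumerate}
\end{algo}

\subsection{Proposed algorithm -- explicit recovery of moments}\label{sec:explicit}

Now let $\Phi=0$ and $m_1<\dots<m_L$. Fix times $t_1,\dots,t_n$, with repetitions allowed. For $S\subset\{1,\dots,n\}$ write $x^S=\prod_{i\in S}x(t_i)$, and define
\[
M^S(a,b)=\E\big[f^S\chi_{a,b}(f)\big],\qquad \mu_l^S(a,b)=\E\big[f_l^S\mid\chi_{a,b}(f_l)=1\big].
\]
The $M^S$ are observable. The targets $\mu_l^S$ are the moments of the $l$-th source aligned on its own rests. They describe its mean waveform, the variance of its shape, the correlation between different beats, and so on.

Choose $x_0\in(\rho,r)$, a step $\Delta>0$ with $2L\Delta<\min(x_0-\rho,r-x_0)$, and an integer $K$ with $K\Delta\ge r+\max_i|t_i|$. Define a finite grid in $\mathcal S$ by
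\[
I_k=\{(k+i)\Delta:i=0,\dots,2L-1\},\qquad\Omega=\bigcup_{|k|\le K}I_k\times(x_0+I_k).
\]
Let $\mathcal H^S$ be the linear space of functions on $\Omega$ that have the form $U(a)+V(b)$ and vanish whenever $a\le t_i\le b$ for some $i\in S$. For a partition $\pi$, put $c_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$.

\begin{algo}\label{alg:explicit}
Input: $L$ and the averages
\[
\hat M^S(a,b)=\frac1T\int_0^T(\theta_tf)^S\chi_{a,b}(\theta_tf)\,dt,\qquad (a,b)\in\Omega .
\]
\begin{enumerate}
\item Fit a polynomial of degree $L$ in $b-a$ to $\hat M^\emptyset$ by least squares. Let $\hat m_1<\dots<\hat m_L$ be its roots.
\item For each nonempty $S$, in order of increasing size, form
\[
\hat K^S=\sum_{\pi}c_\pi\prod_{C\in\pi}\frac{\hat M^C}{\hat M^\emptyset}-\sum_{l=1}^L\sum_{|\pi|\ge2}c_\pi\prod_{C\in\pi}\hat\mu_l^C,
\]
where $\pi$ runs over partitions of $S$. Solve
\begin{equation}\label{eq:linear}
\sum_{l=1}^L\frac{h_l(a,b)}{m_l-b+a}=\hat K^S(a,b),\qquad h_1,\dots,h_L\in\mathcal H^S,
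\end{equation}
by least squares on $\Omega$, with $\hat m_l$ in place of $m_l$. Set $\hat\mu_l^S=h_l/(\hat m_l-b+a)$.
\end{enumerate}
If a step is undefined, output zero.
\end{algo}

\section{Examples}\label{sec:ex}

\subsection{Variable pulses that always collide}\label{sec:pulses}

Let $\mathcal W$ be a compact set of continuous functions on $[0,1]$ that vanish at both ends and are constant on no subinterval. Extend them by zero. For constants $0<d_-\le d_+$ and $R\ge r$, let $\mathcal K$ consist of the paths
\[
x(t)=\sum_{k\in\mathbb Z}w_k\Big(\frac{t-t_k}{d_k}\Big),\qquad w_k\in\mathcal W,\quad d_k\in[d_-,d_+],\quad t_{k+1}-t_k-d_k\in[r,R].
\]
This is a compact shift-invariant set of $r$-regular paths. If $t_k\le0<t_{k+1}$, the instantaneous rate at time $0$ is $1/(t_{k+1}-t_k)$, the amplitude is $\|w_k\|_\infty$, and the current shape is $w_k$. These are continuous on $\mathcal K$ except where some $t_k=0$, which is a null event for a stationary law. Thus Theorem \ref{thm:oracle} applies to each of (Q1)--(Q4).

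If $R<d_-$, no pulse fits inside a rest, so in a sum of two or more such sources no pulse is ever seen alone. If the pulses also carry independent symmetric signs, the power spectrum of a source is $\lambda$ times the mean energy spectrum of one pulse. The rhythm then leaves no comb in the expected spectrogram. The sources are still identifiable.

\subsection{Why hypotheses are needed}

If rests could be arbitrarily short, a sum of two sources could count as one. If the noise were arbitrary, a source could be moved into it. Finally, take two independent copies of a periodic train of short pulses, each with a uniformly random phase. A typical record of their sum is also a record of one periodic source with two pulses per period. The laws differ, but one record does not reveal the law. This is why Theorem \ref{thm:oracle} assumes ergodicity.

\section{Theoretical results}\label{sec:th}

We begin with five lemmas. The first removes the noise, the next two establish \eqref{eq:product}, and the last two recover its factors.

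\begin{lemma}\label{lem:noise}
Let $f$ and $g$ be bounded stationary processes with continuous paths. Let $\Phi$ and $\Phi'$ be admissible noises, independent of $f$ and $g$ respectively. If $f+\Phi\eqd g+\Phi'$, then $f\eqd g+c$, where $c=\E f(0)-\E g(0)$.
\end{lemma}

\begin{proof}
Fix a real $u\in C_c^\infty(\R)$. The entire functions $\Psi_f(zu)$ and $\Psi_g(zu)$ have order at most one and equal $1$ at $z=0$. They have the same zeros with multiplicity, because the noise factors have none. By Hadamard's factorization theorem, $\Psi_f(zu)=e^{c(u)z}\Psi_g(zu)$. Differentiating at $0$ gives $c(u)=c\int u$. Hence $\Psi_f(u)=\Psi_{g+c}(u)$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $f_1,\dots,f_L$ be independent sources, let $b-a>\rho$ and let $c\in\R$. Almost surely on the event that $\sum_lf_l=c$ on $[a,b]$, every $f_l$ vanishes on $[a,b]$. In particular, this event is null if $c\ne0$.
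\end{lemma}

\begin{proof}
We first show that the law of $f_1|_{[a,b]}$ has no atom other than the zero function. Suppose that $x$ is an atom of mass $p>0$, and let $0<\eta<b-a$. By stationarity, for each $s\in[0,\eta]$ the function $x(\cdot+s)|_{[a,b-\eta]}$ is an atom of mass at least $p$ of the law of $f_1|_{[a,b-\eta]}$. There are at most $1/p$ such atoms, and the function depends continuously on $s$. So it does not depend on $s$, and $x(a+s)=x(a)$ for $s\le\eta$. As $\eta$ is arbitrary, $x$ is constant. Since $b-a>\rho$, the constant is zero.

Now condition on $f_2,\dots,f_L$. The event in the statement prescribes $f_1|_{[a,b]}$, and has conditional probability zero unless the prescribed function is zero. The same argument applies to each index.
\end{proof}

\begin{lemma}\label{lem:window}
Let $f$ be a source and let $W$ be a real measurable functional that is bounded on uniformly bounded sets of paths. There is a function $V$ such that, for $(a,b)\in\mathcal S$,
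\[
\E\big[W(f)\chi_{a,b}(f)\big]=U(a)+V(b),\qquad U(a)=\lambda\int_0^a\E^\circ W(\theta_{-s}f)\,ds.
\]
Moreover, $\E\chi_{a,b}(f)=\lambda(m-b+a)$ on $\mathcal S$, and $r\le m<\infty$. If $W>0$, then $V$ is strictly decreasing on $(\rho,r)$.
\end{lemma}

\begin{proof}
Let $(a,b),(a',b)\in\mathcal S$ with $a<a'$. The path vanishes on $[a',b]$ but not on $[a,b]$ exactly when a rest begins in $(a,a']$ and reaches $b$. Every rest that begins in $(a,a']$ does reach $b$, because $a+r>b$, and there is at most one such rest. Therefore
\[
\chi_{a',b}(f)-\chi_{a,b}(f)=\#\{k:a<\sigma_k\le a'\}.
\]
Multiply by $W(f)$ and apply \eqref{eq:campbell} with $H(s,x)=\mathbf 1_{(a,a']}(s)W(\theta_{-s}x)$. The expectation is $U(a')-U(a)$. So $\E[W(f)\chi_{a,b}(f)]-U(a)$ depends only on $b$.

For $\rho<x<r$, formula \eqref{eq:campbell} also gives
\[
\E\chi_{0,x}(f)=\E\,\#\{k:\sigma_k\le0,\ \tau_k\ge x\}=\lambda\,\E^\circ(\tau_0-x)=\lambda(m-x).
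\]
In particular $m$ is finite. Finally, let $\rho<b<b'<r$. Taking $a=0$ shows that $V(b)-V(b')$ is the integral of $W(f)$ over an event of probability $\lambda(b'-b)>0$.
\end{proof}

Lemmas \ref{lem:cancel} and \ref{lem:window}, together with independence, prove \eqref{eq:void} and \eqref{eq:product}. In \eqref{eq:product},
\begin{equation}\label{eq:U}
U_l(a)=\lambda_l\int_0^a\Psi^\circ_{f_l}(\theta_su)\,ds.
\end{equation}

Two entire functions $\alpha,\gamma$ are \emph{algebraically dependent} if $P(\alpha,\gamma)=0$ for some nonzero polynomial $P$ with constant coefficients.

\begin{lemma}\label{lem:alg}
Let $\mathcal A$ be a finitely generated $\C$-algebra of entire functions that contains the constants. Let $\alpha,\gamma_1,\dots,\gamma_J\in\mathcal A$, with $J\ge1$. Suppose that for infinitely many $c\in\C$ there are $d_1,\dots,d_J\in\C$ such that $\alpha-c$ divides $\prod_j(\gamma_j-d_j)$ in $\mathcal A$. Then $\alpha$ and $\gamma_j$ are algebraically dependent for some $j$.
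\end{lemma}

\begin{proof}
The algebra $\mathcal A$ is an integral domain, so it is the ring of regular functions on an irreducible complex affine variety $X$. Suppose that each pair $\alpha,\gamma_j$ is algebraically independent. In characteristic zero, this means that $d\alpha\wedge d\gamma_j$ is not identically zero on the smooth part of $X$. Hence the smooth points at which all of these $J$ forms are nonzero make up a nonempty Zariski open set $X_0$.

The set $\alpha(X_0)\subset\C$ is constructible by Chevalley's theorem. It is infinite because $d\alpha\neq0$ on $X_0$. Its complement is therefore finite, and some $c$ from the hypothesis equals $\alpha(p)$ with $p\in X_0$.

Near $p$, the level set $\{\alpha=c\}$ is a connected complex manifold with tangent space $\ker d\alpha(p)$. The product $\prod_j(\gamma_j-d_j)$ vanishes on it, so one factor vanishes identically on it. For that index, $d\gamma_j(p)$ vanishes on $\ker d\alpha(p)$. Thus $d\alpha\wedge d\gamma_j=0$ at $p$, a contradiction.
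\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\mathbb D\subset\C$ be an open disc centered at $0$. Let $\alpha_\varepsilon(a)$ and $\gamma_\varepsilon(a)$ be holomorphic in $(\varepsilon,a)\in\mathbb D\times\C$, and let a prime denote $\partial_a$. Assume that
\begin{enumerate}
\item $\alpha_0(a)=a$;
\item $\alpha_\varepsilon(0)=\gamma_\varepsilon(0)=0$ and $\alpha_\varepsilon'(0)=\gamma_\varepsilon'(0)=1$;
\item $\alpha'$ and $\gamma'$ are bounded on $\mathbb D\times\R$.
\end{enumerate}
If $\alpha_\varepsilon$ and $\gamma_\varepsilon$ are algebraically dependent for uncountably many $\varepsilon$, then $\alpha=\gamma$.
\end{lemma}

\begin{proof}
For some $d$, there is a relation of total degree at most $d$ for uncountably many $\varepsilon$. Let $N$ be the number of pairs of integers $p,q\ge0$ with $p+q\le d$. Such a relation exists at $\varepsilon$ if and only if
\[
\det\big[\alpha_\varepsilon(a_i)^p\gamma_\varepsilon(a_i)^q\big]_{i,(p,q)}=0\qquad\text{for all }a_1,\dots,a_N\in\C.
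\]
Each determinant is holomorphic in $\varepsilon$ and has uncountably many zeros, so it vanishes identically. Hence a relation of degree at most $d$ exists for every $\varepsilon\in\mathbb D$.

Suppose that $\alpha\ne\gamma$. Write $\gamma_\varepsilon-\alpha_\varepsilon=\varepsilon^nk_\varepsilon$, where $k$ is holomorphic and $k_0\not\equiv0$. For $\varepsilon\ne0$, an invertible linear substitution turns the relation into $P_\varepsilon(\alpha_\varepsilon,k_\varepsilon)=0$, with $P_\varepsilon\ne0$ of degree at most $d$. Normalize the coefficient vector of $P_\varepsilon$ to have length one, and let $\varepsilon\to0$ along a sequence on which it converges. We obtain a nonzero polynomial $P$ with
\[
P(a,k_0(a))=0,\qquad a\in\C.
\]
The entire function $k_0$ is thus algebraic. It has polynomial growth, and so it is a polynomial. By (3) and Cauchy's estimate in $\varepsilon$, the derivative $k_0'$ is bounded on $\R$. Hence $k_0$ is affine. By (2), $k_0(0)=k_0'(0)=0$. So $k_0\equiv0$, a contradiction.
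\end{proof}

\begin{theorem}[Unique factorization]\label{thm:main}
Let $f_1,\dots,f_L$ and $g_1,\dots,g_J$ be sources, and let $\Phi,\Phi'$ be admissible noises. Suppose that
\[
f_1+\dots+f_L+\Phi\eqd g_1+\dots+g_J+\Phi',
\]
where the terms on each side are independent. Then $L=J$ and $\Phi\eqd\Phi'$, and after a relabeling $f_l\eqd g_l$ for every $l$.
\end{theorem}

Some comments are in order before the proof. First, the theorem has no exceptional cases. Two sources may have the same rate, spectrum or mean rest length, or even the same law. Second, neither the ratios of the amplitudes nor the noise level are restricted, and $r$ need not be known. Third, the conclusion concerns the laws of whole trajectories. It covers, for example, the long-range correlations of the fetal beat intervals and their joint law with the pulse shapes.

\begin{proof}
Put $f=\sum_lf_l$ and $g=\sum_jg_j$. By Lemma \ref{lem:noise}, $f\eqd g+c$. By \eqref{eq:void}, $f$ vanishes with positive probability on a window in $\mathcal S$. So $g=-c$ there with positive probability, and Lemma \ref{lem:cancel} gives $c=0$. Thus $f\eqd g$. Dividing the Laplace functionals of the two sides by $\Psi_f(u)>0$ gives $\Phi\eqd\Phi'$. Comparing degrees in \eqref{eq:void} gives $L=J$.

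It suffices to show that $f_1\eqd g_j$ for some $j$. We can then cancel the positive factor $\Psi_{f_1}(u)$ and use induction on $L$.

\emph{Step 1: an algebraic relation.} Let $v$ be $e^{-t^2}$ times a real polynomial. Then $s\mapsto\theta_sv$ extends to an entire map from $\C$ into complex $L^1(\R)$. Take $u=\varepsilon v$ with $\varepsilon$ real. The functions $U_l$ in \eqref{eq:U} are entire, and so are the corresponding functions $\tilde U_j$ of the sources $g_j$. Fix $b\in(\rho,r)$. By \eqref{eq:product},
\[
\prod_{l}\big(U_l(a)+V_l(b)\big)=\prod_{j}\big(\tilde U_j(a)+\tilde V_j(b)\big)
\]
for real $a$ near $0$, and hence for all $a\in\C$. By Lemma \ref{lem:window}, $V_1(b)$ takes infinitely many values. Apply Lemma \ref{lem:alg} to the algebra generated by all the $U_l$ and $\tilde U_j$. It shows that $U_1$ and $\tilde U_j$ are algebraically dependent for some $j$, which may depend on $\varepsilon$ and $v$.

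\emph{Step 2: the relation is trivial.} Let $C_0$ bound all the sources. Choose a disc $\mathbb D$ on which $e^{C_0|\varepsilon|\|v\|_1}<3/2$. For $\varepsilon\in\mathbb D$ and real $s$, each Palm functional evaluated at $\varepsilon\theta_sv$ is within $1/2$ of $1$. Therefore
\[
\alpha_\varepsilon(a)=\int_0^a\frac{\Psi^\circ_{f_1}(\varepsilon\theta_sv)}{\Psi^\circ_{f_1}(\varepsilon v)}\,ds,\qquad
\gamma_{j,\varepsilon}(a)=\int_0^a\frac{\Psi^\circ_{g_j}(\varepsilon\theta_sv)}{\Psi^\circ_{g_j}(\varepsilon v)}\,ds
\]
are holomorphic on $\mathbb D\times\C$ and satisfy (1)--(3) of Lemma \ref{lem:rigid}. For real $\varepsilon$ they are nonzero multiples of $U_1$ and $\tilde U_j$. One index $j$ occurs in Step 1 for uncountably many $\varepsilon\in\mathbb D\cap\R$, and for this index Lemma \ref{lem:rigid} gives $\alpha=\gamma_j$. Differentiating in $a$, we get
\[
\Psi^\circ_{f_1}(\varepsilon\theta_sv)\,\Psi^\circ_{g_j}(\varepsilon v)=\Psi^\circ_{g_j}(\varepsilon\theta_sv)\,\Psi^\circ_{f_1}(\varepsilon v).
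\]
Both sides are entire in $\varepsilon$, so the identity holds at $\varepsilon=1$.

\emph{Step 3: one index works for all test functions.} On real $L^1(\R)$, define
\[
R_j(u)=\frac{\Psi^\circ_{f_1}(u)}{\Psi^\circ_{g_j}(u)},\qquad \mathcal E_j=\{u:R_j(\theta_su)=R_j(u)\text{ for all }s\in\R\}.
\]
Each $\mathcal E_j$ is closed. By Step 2 their union contains all the functions $v$ above, which are dense in $L^1(\R)$. So these finitely many closed sets cover $L^1(\R)$, and one of them has an interior point. The function $R_j(\theta_su)-R_j(u)$ is real analytic along every line through that point. Hence $\mathcal E_j=L^1(\R)$ for this $j$.

\emph{Step 4: erasing the test function.} Under their Palm laws, both $f_1$ and $g_j$ vanish on $[0,r]$. So $R_j(u)$ is unchanged if we set $u$ to zero on $[0,r]$. By the shift invariance from Step 3, the same is true for any interval of length $r$. A compactly supported $u$ is erased by finitely many such operations, which gives $R_j(u)=R_j(0)=1$. Thus $f_1$ and $g_j$ have the same Palm law. By \eqref{eq:inversion}, $f_1\eqd g_j$.
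\end{proof}

\begin{remark}
The theorem extends to components that decay or ring between pulses. Let each component be stationary and smooth, and let it and each of its derivatives be bounded. Suppose that time is divided into alternating nondegenerate bounded intervals of two kinds. Those of the first kind have length at least $r$, and on them $p_l(d/dt)f_l=0$, where $p_l$ is an unknown real polynomial with no root on the imaginary axis. On those of the second kind, $f_l$ agrees with an exponential polynomial on no subinterval. Given two such decompositions, let $p$ be the product of all the polynomials involved. The operator $p(d/dt)$ turns each component into a source, keeps the noise admissible, and is injective on bounded functions. So Theorem \ref{thm:main} identifies the components.
\end{remark}

Next we pass from laws to trajectories. Exact recovery of $f_l$ from a noisy record is in general impossible. The natural benchmark is the conditional expectation, computed by an oracle that knows all the laws and sees $Y$ on the whole line.

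\begin{theorem}[Blind separation attains the oracle error]\label{thm:oracle}
Suppose that the terms of \eqref{eq:model} are independent, that their laws form a point of $\Theta$, and that $(f_1,\dots,f_L,\Phi)$ is ergodic. Let $\psi$ be almost surely continuous at each $f_l$. Then Algorithm \ref{alg:blind} has the following properties almost surely, after a relabeling that may depend on $T$.
\begin{enumerate}
\item[(a)] $\hat L=L$ for all large $T$, and the estimated laws of the sources and the noise converge weakly to the true ones.
\item[(b)] For every $l$,
\[
\lim_{n\to\infty}\lim_{T\to\infty}\frac1T\int_0^T\big|\hat\psi_l(t)-\psi(\theta_tf_l)\big|^2dt=\E\big|\psi(f_l)-\E[\psi(f_l)\mid Y]\big|^2.
\]
\end{enumerate}
\end{theorem}

The right side is the smallest mean squared error of any function of $Y$. In particular, recordings of the isolated sources would not improve the limiting error.

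\begin{proof}
Let $\vartheta_0$ be the true parameter, and put
\[
D(\vartheta)=\sum_i2^{-i}|\E_{\vartheta_0}H_i(Y)-\E_\vartheta H_i(Y)|.
\]
The law of $Y$ depends continuously on $\vartheta$, so $D$ is continuous. By the ergodic theorem, almost surely $\bar H_i\to\E_{\vartheta_0}H_i(Y)$ for every $i$. Since $|H_i|\le1$, it follows that $\sup_\Theta|D_T-D|\to0$. As $D(\vartheta_0)=0$, we get $D(\hat\vartheta)\to0$. The $H_i$ determine laws on $C(\R)$, so every limit point of $\hat\vartheta$ gives the true law of $Y$. By Theorem \ref{thm:main}, it is a relabeling of $\vartheta_0$. Compactness of $\Theta$ now proves (a).

Put $\mathcal R(\vartheta,G)=\E_\vartheta|\psi(f_l)-G(Y)|^2$. By (a) and the continuous mapping theorem, $\mathcal R(\hat\vartheta,G_i)\to\mathcal R(\vartheta_0,G_i)$ for each $i$. For fixed $n$ and large $T$, the filter $\hat G_l$ therefore minimizes $\mathcal R(\vartheta_0,\cdot)$ over $G_1,\dots,G_n$. Applying the ergodic theorem to these finitely many filters shows that the inner limit in (b) is $\min_{i\le n}\mathcal R(\vartheta_0,G_i)$.

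Trigonometric polynomials with rational frequencies are dense in $L^2$ of any probability measure on $\R^k$. Also, the values of $Y$ at rational times generate its $\sigma$-field. So the $G_i(Y)$ are dense among square integrable functions of $Y$. The minimum therefore decreases to the right side of (b).
\end{proof}

The proof of Theorem \ref{thm:main} uses analytic continuation, which gives no error bound. When the mean rest lengths are distinct, linear algebra can take its place.

\begin{lemma}\label{lem:linear}
In the setting of Section \ref{sec:explicit}, let $S\neq\emptyset$. Then the left side of \eqref{eq:linear} defines an injective linear map on $(\mathcal H^S)^L$.
\end{lemma}

\begin{proof}
Let $(h_l)_l$ lie in the kernel, with $h_l=U_l(a)+V_l(b)$. Put $Q_l(x)=\prod_{j\ne l}(m_j-x)$. Clearing denominators gives
\[
\sum_lQ_l(b-a)\big(U_l(a)+V_l(b)\big)=0\qquad\text{on }\Omega.
\]
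Fix $k$ and distinct points $b_1,\dots,b_L\in x_0+I_k$. For $a\in I_k$, the polynomial $x\mapsto\sum_lU_l(a)Q_l(x)$ has degree less than $L$. At $x=b_i-a$ it takes the value
\[
p_i(a)=-\sum_lV_l(b_i)Q_l(b_i-a),
\]
which is a polynomial in $a$ of degree less than $L$. Lagrange interpolation, evaluated at $x=m_l$, yields
\[
U_l(a)Q_l(m_l)=\sum_{i=1}^Lp_i(a)\prod_{j\ne i}\frac{m_l+a-b_j}{b_i-b_j}.
\]
Since $Q_l(m_l)\ne0$, the function $U_l$ agrees on $I_k$ with a polynomial of degree at most $2L-2$. The sets $I_k$ and $I_{k+1}$ share $2L-1$ points, so this polynomial does not depend on $k$. By the symmetric argument, $V_l$ is also a single polynomial of degree at most $2L-2$.

Take $i\in S$. Since $x_0>2L\Delta$, there is an integer $k$ with $t_i-x_0\le k\Delta\le t_i-(2L-1)\Delta$, and it satisfies $|k|\le K$. On the block $I_k\times(x_0+I_k)$ we have $a\le t_i\le b$, so $U_l(a)+V_l(b)=0$ there. Each of the two polynomials is then constant on $2L$ points, and hence constant. It follows that $h_l=0$ on $\Omega$.
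\end{proof}

\begin{theorem}[Parametric rate]\label{thm:rate}
Let $f$ be a sum of $L$ independent sources with $m_1<\dots<m_L$. Given the exact inputs $M^S$, Algorithm \ref{alg:explicit} returns all $m_l$ and all $\mu_l^S|_\Omega$. Its output is a real analytic function of the input near this point.

If the strong mixing coefficients of each source are integrable, then
\[
\sqrt T\,\big(\hat m_l-m_l,\ \hat\mu_l^S(a,b)-\mu_l^S(a,b)\big)_{l,\,S\ne\emptyset,\,(a,b)\in\Omega}
\]
converges in law to a centered, possibly degenerate, Gaussian vector.
\end{theorem}

In particular, a small error of size $\delta$ in the inputs, whatever its origin, causes an error $O(\delta)$ in the output.

\begin{proof}
With exact inputs, the first step returns the $m_l$ by \eqref{eq:void}. By Lemma \ref{lem:cancel}, conditioning on $\chi_{a,b}(f)=1$ is the same as conditioning each source on its own silence. The sources stay independent, so their conditional cumulants add:
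\[
\sum_\pi c_\pi\prod_{C\in\pi}\frac{M^C}{M^\emptyset}=\sum_{l=1}^L\sum_\pi c_\pi\prod_{C\in\pi}\mu_l^C.
\]
If the outputs are correct for all nonempty proper subsets of $S$, then $\hat K^S=\sum_l\mu_l^S$. By Lemma \ref{lem:window},
\[
\mu_l^S(a,b)=\frac{h_l(a,b)}{m_l-b+a},\qquad h_l(a,b)=\lambda_l^{-1}\E\big[f_l^S\chi_{a,b}(f_l)\big],
\]
and $h_l\in\mathcal H^S$. These functions solve \eqref{eq:linear} exactly, and by Lemma \ref{lem:linear} they are its only least squares solution. Induction on $|S|$ proves correctness.

Simple real roots depend analytically on the coefficients of a polynomial. The least squares solution of a system of full column rank depends analytically on the system. All denominators are nonzero at the exact input. This proves analyticity.

The mixing coefficients of $f$ are at most the sum of those of the sources. Each input is the time average of a bounded function of $f$ on a bounded window. A bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem \cite[Theorem 18.5.4]{IL}. Apply it to the integrals over unit intervals of linear combinations of these functions. The inputs are then jointly asymptotically normal, and the delta method finishes the proof.
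\end{proof}

Last, we consider components that never rest. For them, generically, the only possible ambiguity lies in the distribution at a single time.

\begin{theorem}[Components without rests]\label{thm:norest}
Let $f_l$ and $g_l$, $1\le l\le L$, be bounded stationary processes with continuous paths and with $f_l(0)\eqd g_l(0)$. Suppose that no two of the functions $Z_l(z)=\E e^{zf_l(0)}$ have a common complex zero. If $\sum_lf_l+\Phi\eqd\sum_lg_l+\Phi'$, with admissible noises and independent terms on each side, then $f_l\eqd g_l$ for every $l$.
\end{theorem}

Each $Z_l$ has at most countably many zeros, none at the origin. So the condition on zeros holds once the components are multiplied by constant gains whose ratios avoid a countable set.

\begin{proof}
By Lemma \ref{lem:noise}, $\sum_lf_l\eqd\sum_lg_l$. Fix $n\ge1$ and times $t_1,\dots,t_n$. Where $Z_l(z)\neq0$, define
\[
K_l(z)=\partial_{u_1}\cdots\partial_{u_n}\Big|_{u=0}\log\frac{\E\exp\big(zf_l(0)+\sum_iu_if_l(t_i)\big)}{\E\exp\big(zg_l(0)+\sum_iu_ig_l(t_i)\big)}.
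\]
Then $\sum_lK_l=0$. Also $K_l=N_l/Z_l^n$, where $N_l$ is a linear combination of products of functions $\E[Xe^{zf_l(0)}]$ or $\E[Xe^{zg_l(0)}]$ with $X$ bounded. The poles of different $K_l$ lie in disjoint sets and cannot cancel in the sum. So each $K_l$ is entire.

Both $N_l$ and $Z_l^n$ are $O(e^{C|\operatorname{Re}z|})$ for some $C$. Hence $K_l$ is a quotient of bounded holomorphic functions in each of the half-planes $\pm\operatorname{Re}z>0$. By Krein's theorem \cite[Chapter 6]{RR}, a nonzero entire function $K$ with this property has exponential type, and its type is the larger of the two numbers $\limsup_{x\to\pm\infty}|x|^{-1}\log|K(x)|$.

For real $z$, the value $K_l(z)$ is a difference of two joint cumulants of bounded variables under exponentially tilted probability measures. So $K_l$ is bounded on $\R$, and has type zero. By the Phragm\'en--Lindel\"of principle it is constant.

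Thus $K_l'(0)=0$. This says that $f_l(0),f_l(t_1),\dots,f_l(t_n)$ have the same joint cumulant as the corresponding values of $g_l$. By stationarity and the equality of means, all cumulants of $f_l$ and $g_l$ agree. They determine the law of a bounded process.
\end{proof}

\begin{corollary}
Let the terms of \eqref{eq:model} be independent, with $\Phi$ admissible. Let $f_l(t)=A_l\cos(2\pi\varphi_l(t))$ be stationary and continuous, with constant $A_l>0$ and with $\varphi_l(0)$ uniform modulo $1$. Suppose that no ratio $A_l/A_{l'}$ with $l\ne l'$ is a ratio of two positive zeros of the Bessel function $J_0$. Then, among all sums of tones of this form, the law of $Y$ determines $L$ and the law of each tone up to order.
\end{corollary}

\begin{proof}
Here $Z_l(z)=J_0(iA_lz)$ and the tones have mean zero. By Lemma \ref{lem:noise}, the law of $Y$ determines $\prod_lZ_l$. Its zeros of smallest modulus determine the largest amplitude. Dividing by that factor and repeating determines $L$ and all the $A_l$. Theorem \ref{thm:norest} now applies.
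\end{proof}

The instantaneous frequencies in this corollary may cross, occupy the same band and vary arbitrarily fast.

\section{Discussion and Conclusion}\label{sec:disc}

We have shown that one noisy channel determines any finite number of independent stationary sources with rests. For such sources, questions (Q1)--(Q4) of \cite{CW} are well posed. Under compact a priori bounds, they can be answered blindly with the same limiting error as if the laws were known. Slow variation and frequency separation remain useful for TF algorithms, but they are not what makes these sources identifiable.

The theory has three limitations. First, it assumes independence and stationarity of the sources, and that a resting source is exactly at its baseline, with any remaining fluctuation absorbed in the noise. Coupling between the maternal and fetal rhythms is therefore outside its scope. Second, Algorithm \ref{alg:blind} shows what is attainable, but it is not computationally efficient and we prove no rate for it. Third, the parametric rate is proved only for noiseless data and distinct mean rest lengths, and its constants are not uniform as two of these lengths approach each other. We have not tested the algorithms on recordings.

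Two problems seem the most natural to take up next. One is to find the optimal rate under noise, together with a practical estimator. The other is to remove the hypothesis $f_l(0)\eqd g_l(0)$ from Theorem \ref{thm:norest} for components $s_l(\varphi_l(t))$ with unknown non-sinusoidal wave-shapes.

\end{document}
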